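# FULL-STEP GAUSS-NEWTON METHODS FOR LEAST SQUARES FORMULATIONS OF COMPLEMENTARITY PROBLEMS: A THRESHOLD AT 2n EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra observed that an overdetermined reformulation of the complementarity problem is more robust than a square one, and that its local method often needs no globalization. We determine how many equations it takes to make every full step safe. We construct a piecewise smooth system of $2n$ equations, independent of the problem data, for which the full Gauss-Newton step is well defined and does not increase the residual on any linear complementarity problem in $n$ variables. For a $P$-matrix, the iteration converges from every starting point, and the rate is Q-quadratic even at a degenerate solution. Among data-independent systems that are locally Lipschitz off their zero set and whose residual grows with the infeasibility, none with fewer than $2n$ equations has this descent property. With fewer than $2n-1$ equations, it already fails for $P$-matrices. We also consider NCP-functions whose leading part at the origin is scalar, homogeneous and semismooth, with nonzero generalized gradients of one sign. For each of them, including that of Kanzow and Petra, the local method fails on a positive definite problem in five variables. Finally, the global result is extended, with $4n$ equations, to nonlinear problems whose Jacobian has a known Lipschitz constant.

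**Keywords:** Complementarity problems, overdetermined reformulation, Gauss-Newton method, NCP-functions, $P$-matrices, global convergence, quadratic convergence.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, we look for a solution of the complementarity problem

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

It is called linear if $F(x)=Mx+q$. Let $\mathcal C:=\{(x,y)\in\mathbb R^{2n}\mid x\ge0,\ y\ge0,\ x^Ty=0\}$. Any mapping $\Theta:\mathbb R^{2n}\to\mathbb R^m$ with zero set $\mathcal C$ turns (1) into the system

$$\Phi(x):=\Theta(x,F(x))=0. \tag{2}$$

The usual choice has $m=n$ and applies a scalar NCP-function to each pair $(x_i,y_i)$.

Kanzow and Petra [11, 12] use $m=2n$ instead. They report that the nonsquare system is considerably more robust than its square counterpart. They also find in [12] that their local method solves most test problems before the trust region or the filter is ever used. This suggests two questions. Can a reformulation make globalization unnecessary? And is there something that $2n$ equations can do and fewer equations cannot?

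For square systems, Newton's method with the minimum function is known to converge globally for $M$-matrices [9], but it may cycle for $P$-matrices [1]. Newton-type methods that handle all $P$-matrices rely on a control mechanism, such as a line search [7] or the tracking of a central path; see [14] for recent complexity bounds of the latter kind. We know of no earlier data-independent reformulation for which the plain Newton or Gauss-Newton iteration solves all linear $P$-matrix problems, and of no lower bound on the number of equations.

We answer both questions affirmatively for linear problems.

1. There is an explicit $\Theta$ with $m=2n$, depending only on $n$, whose full Gauss-Newton step never increases $\|\Phi\|$, whatever $M$ and $q$ are. For $P$-matrices, the iteration converges globally and Q-quadratically (Theorem 3.3, Corollary 4.2).
2. Under the mild requirements of Definition 6.1, $2n$ is the least number of equations with this descent property. If only $P$-matrices are admitted, the least number is $2n-1$ or $2n$ (Theorem 6.3).
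3. No NCP-function of the usual kind gives a globally convergent local method (Theorem 7.1). This extends the counterexample of [1] from one function to a whole class, and it covers the projected local method of [12].

The additional equations work by placing a variable metric into the Gauss-Newton matrix without changing the merit function. Enlarging a metric by small, rapid oscillations is an idea of Nash [17]. Our metric pushes small variables to zero and limits the relative change of large ones, like the interior-point trust region step of Lan, Monteiro and Tsuchiya [13]. The two groups are separated by comparison with the residual, in the spirit of [6].

Section 2 introduces the system and the method. Sections 3 and 4 treat global and local convergence, and Section 5 extends the global result to nonlinear problems. Sections 6 and 7 contain the two negative results. Section 8 discusses the limits of the theory.

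We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for Clarke's generalized derivative [3]. A matrix $M$ is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). For a $P$-matrix, the linear problem has a unique solution, and every $p\ne0$ has an index with $p_i(Mp)_i>0$, see [4]. Consequently,

$$D_1+D_2M\ \text{ is nonsingular} \tag{3}$$

whenever $D_1,D_2$ are nonnegative diagonal matrices and $D_1+D_2$ is nonsingular.

The Fischer-Burmeister function [8] is $\phi(a,b):=\sqrt{a^2+b^2}-a-b$. It is positively homogeneous, and $\phi^2$ is continuously differentiable. All its generalized gradients lie in the disc $\mathcal D$ of radius one around $(-1,-1)$. By [19],

$$\tfrac12|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|. \tag{4}$$

## 2 A Reformulation with 2n Equations

Let $K:=100\sqrt n$. For $z=(x,y)\in\mathbb R^{2n}$, put

$$a_i:=\max\{x_i,y_i\},\quad b_i:=\min\{x_i,y_i\},\quad \phi_i:=\phi(a_i,b_i),\quad r=r(z):=\Big(\sum_i\phi_i^2\Big)^{1/2}.$$

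The function $r$ vanishes exactly on $\mathcal C$ and is continuously differentiable elsewhere. For $z\notin\mathcal C$, define

$$\alpha_i:=\begin{cases}a_i/r,&a_i\le0,\\ \min\{a_i/r,\ K+|\ln a_i|\},&a_i>0,\end{cases}\quad(i\le n),\qquad \beta_i:=\frac{|b_i|-|b_n|}{r}\quad(i<n).$$

Apply the sawtooth function $s\mapsto\operatorname{dist}(Ks,\,n^{-1/2}\mathbb Z)$ to each of these $2n-1$ numbers, and call the resulting vector $u(z)$. Its entries are at most $1/(2\sqrt n)$, so $\|u\|^2\le\frac12$. Our reformulation is

$$\Theta(z):=r(z)\begin{pmatrix}u(z)\\ \sqrt{1-\|u(z)\|^2}\end{pmatrix}\in\mathbb R^{2n}\quad(z\notin\mathcal C),\qquad \Theta(z):=0\quad(z\in\mathcal C). \tag{5}$$

Since $\|\Theta\|=r$, the mapping $\Theta$ is continuous, and $\Psi(x):=\frac12\|\Phi(x)\|^2$ is the usual, continuously differentiable Fischer-Burmeister merit function.

Outside $\mathcal C$, the mapping $\Theta$ is piecewise $C^1$. A *branch* at $z$ is obtained by fixing, consistently with the values at $z$,

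- which of $x_i,y_i$ is $a_i$ and which is $b_i$,
- signs $\sigma_i=\pm1$ with $|b_i|=\sigma_ib_i$,
- an active smooth piece of each $\alpha_i$ and of each sawtooth.

Its derivative is called a *branch Jacobian*. Wherever $\Theta$ is differentiable, $\Theta'(z)$ is a branch Jacobian.

**Algorithm 2.1** (Full-Step Gauss-Newton Method)

(S.0) Choose any $x^0\in\mathbb R^n$, and set $k:=0$.

(S.1) If $\nabla\Psi(x^k)=0$: STOP.

(S.2) Choose a branch Jacobian $V_k$ at $(x^k,F(x^k))$, and let $H_k:=V_k\binom{I}{F'(x^k)}$.

(S.3) Solve $H_k^TH_k\,p^k=-H_k^T\Phi(x^k)$.

(S.4) Set $x^{k+1}:=x^k+p^k$, $k\leftarrow k+1$, and go to (S.1).

For the analysis, fix $z\notin\mathcal C$ and a branch with Jacobian $V$. Let $\mathcal L$ be the set of indices for which a logarithmic piece of $\alpha_i$ was chosen, and let $\mathcal S$ be its complement. Then $a_i\ge Kr$ for $i\in\mathcal L$, so

$$\mu:=\max_{i\in\mathcal L}Kr/a_i\le1\qquad(\mu:=0\text{ if }\mathcal L=\emptyset).$$

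Write $z_i:=(a_i,b_i)$, and order the pairs $d_i=(d_i^a,d_i^b)$ of a direction $d\in\mathbb R^{2n}$ in the same way. With $d$ we associate the predicted relative decrease

$$t=t(d):=-\nabla r(z)^Td/r$$

and the vector $\eta=\eta(d)$ of pairs $\eta_i=(\eta_i^a,\eta_i^b)$, where

$$\eta_i^b:=\frac{d_i^b+tb_i}{r},\qquad \eta_i^a:=\frac{d_i^a+ta_i}{r}\ \ (i\in\mathcal S),\qquad \eta_i^a:=\frac{d_i^a}{a_i}\ \ (i\in\mathcal L). \tag{6}$$

The derivatives of $\alpha_i$ and $\beta_i$ along $d$ are $\pm\eta_i^a$ and $\sigma_i\eta_i^b-\sigma_n\eta_n^b$. Let $\rho=\rho(d)$ be the norm of the vector formed by these $2n-1$ numbers. Then

$$\rho\le\|\eta^a\|+2\sqrt n\,\|\eta^b\|. \tag{7}$$

**Lemma 2.2** *There is a quadratic form $Q$ such that, for all $d$,*

$$\|\Theta(z)+Vd\|^2=r^2\big[(1-t)^2+Q(d)\big],\qquad K^2\rho^2\le Q(d)\le2K^2\rho^2. \tag{8}$$

**Proof.** Write $\Theta=rU$ with $\|U\|=1$. Then $Vd=-trU+rU'd$ and $U^TU'd=0$. The identity therefore holds with

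$$Q(d):=\|U'd\|^2=\|u'd\|^2+\frac{(u^Tu'd)^2}{1-\|u\|^2}.$$

The bounds follow from $\|u'd\|=K\rho$ and $\|u\|^2\le\frac12$. □

Let $g_i=(g_i^a,g_i^b):=\nabla\phi(z_i)$, with $g_i:=(-1,-1)$ if $z_i=0$. Since $g_i^Tz_i=\phi_i$, the definition of $t$ says that

$$\sum_i\phi_i\,g_i^T(d_i+tz_i)=0. \tag{9}$$

This relation allows $2n-1$ derivatives to control all $2n$ entries of $\eta$.

**Lemma 2.3** *Every $d$ satisfies $\|\eta\|\le\frac1{10}\big(\sqrt{Q(d)}+\mu|t|\big)$.*

**Proof.** Put $c_i:=\sigma_i\phi_ig_i^b/r$. From $b_i\le a_i$ we get $g_i^b\le1/\sqr2-1<-\frac14$, and $\phi_i$ has the sign of $-b_i$. Hence $c_i\ge|\phi_i|/(4r)$ and $\sum_ic_i\ge\frac14$.

We always have $|g_i^a|\le2$. For $i\in\mathcal L$, (4) gives

$$|g_i^a|a_i\le\|z_i\|-a_i\le\frac{b_i^2}{2a_i}\le\frac{2\mu\phi_i^2}{Kr}.$$

Dividing (9) by $r^2$, we obtain

$$\Big|\sum_ic_i\sigma_i\eta_i^b\Big|=\Big|\sum_{i\in\mathcal S}\frac{\phi_ig_i^a}{r}\eta_i^a+\sum_{i\in\mathcal L}\frac{\phi_ig_i^aa_i}{r^2}(\eta_i^a+t)\Big|\le2\rho+\frac{2\mu|t|}K.$$

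Each $\sigma_i\eta_i^b$ differs from $\sigma_n\eta_n^b$ by at most $\rho$. Thus $|\eta_n^b|\le9\rho+8\mu|t|/K$, and

$$\|\eta\|\le\rho+\sqrt n\,|\eta_n^b|\le10\sqrt n\,(\rho+\mu|t|/K)=\tfrac1{10}(K\rho+\mu|t|).$$

Now use (8). □

**Lemma 2.4** *For every $M\in\mathbb R^{n\times n}$, the matrix $V\binom IM$ has full column rank. If $d$ minimizes (8) over the subspace $\{(p,Mp)\mid p\in\mathbb R^n\}$, then*

$$t\in[0,1],\qquad Q(d)=t(1-t),\qquad (1-t)^2+Q(d)=1-t,\qquad \|\eta\|^2\le t/50. \tag{10}$$

**Proof.** If $Vd=0$, then $t=0$ and $Q(d)=0$. Lemma 2.3 gives $\eta=0$, hence $d=0$.

For the minimizer, the function $\lambda\mapsto(1-\lambda t)^2+\lambda^2Q(d)$ is stationary at $\lambda=1$. This yields $Q(d)=t(1-t)$, and therefore the first three statements. Finally, $\|\eta\|^2\le(Q(d)+t^2)/50=t/50$ by Lemma 2.3. □

In particular, Algorithm 2.1 is well defined for every $F$.

## 3 Global Convergence

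The following estimate holds for every $z\notin\mathcal C$, with constants that do not depend on $M$.

**Lemma 3.1** *The minimizer $d$ from Lemma 2.4 satisfies*

$$r(z+d)^2\le(1-t/2)\,r^2, \tag{11}$$

$$r(z+d)\le\big(8(1-t)+4\|\eta\|\big)\,r. \tag{12}$$

**Proof.** Put

$$w_i:=z_i+d_i,\qquad \Delta_i:=\phi(w_i)-(1-t)\phi_i,\qquad E_i:=\phi(w_i)-g_i^Tw_i.$$

Then $\Delta_i=g_i^T(d_i+tz_i)+E_i$, so (9) gives

$$r(z+d)^2=(1-t)^2r^2+\sum_iR_i,\qquad R_i:=\Delta_i^2+2(1-t)\phi_iE_i. \tag{13}$$

If $z_i\ne0$, then $E_i=\|w_i\|-z_i^Tw_i/\|z_i\|$. Since $\|w_i\|^2+\tau^2\|z_i\|^2\ge2\tau\|z_i\|\|w_i\|$, it follows that

$$0\le E_i\le\frac{\|w_i-\tau z_i\|^2}{2\tau\|z_i\|}\qquad\text{for all }\tau>0. \tag{14}$$

We claim that $R_i\le\frac15t^2\phi_i^2+9r^2\|\eta_i\|^2$.

*Case 1: $i\in\mathcal S$.* Here $w_i=(1-t)z_i+r\eta_i$. The function $\phi$ has Lipschitz constant $1+\sqrt2$, so

$$|\Delta_i|\le(1+\sqrt2)r\|\eta_i\|,\qquad |\phi_i|\le(1+\sqrt2)\|z_i\|.$$

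The second term of $R_i$ vanishes if $t=1$ or $z_i=0$. Otherwise, (14) with $\tau=1-t$ bounds it by $(1+\sqrt2)r^2\|\eta_i\|^2$. Hence $R_i\le9r^2\|\eta_i\|^2$.

*Case 2: $i\in\mathcal L$.* Now $a_i\ge100r$ and $|b_i|\le2|\phi_i|\le2r$. By (10), $\|\eta_i\|\le\frac12$, so $\tau:=1+\eta_i^a\in[\frac12,\frac32]$. We have $w_i=(\tau a_i,\,(1-t)b_i+r\eta_i^b)$, and therefore

$$\delta:=\|w_i-\tau z_i\|=|r\eta_i^b-(t+\eta_i^a)b_i|\le2t|\phi_i|+3r\|\eta_i\|.$$

From (14),

$$2(1-t)\phi_iE_i\le\delta^2/50\le0.16\,t^2\phi_i^2+0.36\,r^2\|\eta_i\|^2.$$

Let $f(a,b):=\sqrt{a^2+b^2}-a$. By homogeneity,

$$\Delta_i=f(w_i)-f(\tau z_i)+(t+\eta_i^a)f(z_i)-r\eta_i^b.$$

On the segment from $\tau z_i$ to $w_i$, the first coordinate is constant and at least $50r$, while the second has modulus at most $3r$. Thus $|f(w_i)-f(\tau z_i)|\le3\delta/50$. Moreover, $0\le f(z_i)\le b_i^2/(2a_i)\le|\phi_i|/50$. Consequently,

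$$|\Delta_i|\le0.14\,t|\phi_i|+1.2\,r\|\eta_i\|,\qquad \Delta_i^2\le0.04\,t^2\phi_i^2+2.88\,r^2\|\eta_i\|^2.$$

This proves the claim.

Summing over $i$ and using (13) and (10), we get

$$r(z+d)^2\le\big[(1-t)^2+\tfrac15t^2+\tfrac9{50}t\big]r^2\le(1-t/2)\,r^2.$$

To prove (12), let $\kappa_i:=(1-t)|b_i|+r\|\eta_i\|$. The second entry of $w_i$ has modulus at most $\kappa_i$. The first entry is positive in Case 2, and it is at least $-\kappa_i$ in Case 1 because $a_i\ge b_i$. So the smaller entry of $w_i$ has modulus at most $\kappa_i$, and (12) follows from (4). □

It remains to bound $t$ from below. If $\nabla\Psi(x)\ne0$, put

$$\kappa(x):=\big(1+\|F'(x)\|\big)\frac{\|\Phi(x)\|}{\|\nabla\Psi(x)\|}.$$

**Lemma 3.2** *Let $z=(x,F(x))$, $M=F'(x)$ and $\nabla\Psi(x)\ne0$. With an absolute constant $c$, the minimizer from Lemma 2.4 satisfies*

$$1/t\le c\,n^2\big(n+\kappa(x)^2+\ln^2r\big).$$

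**Proof.** Let $\hat p:=-r^2\nabla\Psi(x)/\|\nabla\Psi(x)\|^2$ and $\hat d:=(\hat p,M\hat p)$. Then $t(\hat d)=1$ and $\|\hat d\|\le\kappa(x)r$. Comparing $d$ with the multiples of $\hat d$ and using (10), we obtain

$$1-t\le\min_\lambda\big[(1-\lambda)^2+\lambda^2Q(\hat d)\big]=\frac{Q(\hat d)}{1+Q(\hat d)}.$$

Hence $1/t\le1+Q(\hat d)$.

Let $i\in\mathcal S$ and $s:=a_i/r$. Then $s\ge-2$. If $s\ge1$, then $s\le K+|\ln r|+\ln s\le K+|\ln r|+s/2$. In all cases, $|s|\le2(K+|\ln r|)$. Therefore

$$\|\eta^a(\hat d)\|\le\kappa(x)+2\sqrt n\,(K+|\ln r|),\qquad\|\eta^b(\hat d)\|\le\kappa(x)+2.$$

The assertion follows from (7) and (8). □

For a $P$-matrix $M$, define

$$\kappa_M:=(1+\|M\|)\max\|(D_1+D_2M)^{-1}\|.$$

The maximum is taken over all diagonal $D_1,D_2$ whose pairs of diagonal entries lie in $\mathcal D$. It is finite by (3) and compactness.

**Theorem 3.3** *Let $F(x)=Mx+q$, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1.*

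*(a) For arbitrary $M$, the sequence $\{\Psi(x^k)\}$ is strictly decreasing, and $\nabla\Psi(x^k)\to0$.*

*(b) If $M$ is a $P_0$-matrix, every accumulation point of $\{x^k\}$ solves (1).*

*(c) If $M$ is a $P$-matrix, $\{x^k\}$ converges to the solution. Moreover, $\|\Phi(x^k)\|\le\varepsilon$ holds after*

$$O\big(n^2(n+\kappa_M^2+L^2)L\big)$$

*iterations, where $L:=1+|\ln\varepsilon|+\big|\ln\|\Phi(x^0)\|\big|$.*

*In cases (b) and (c), finite termination can occur only at a solution.*

**Proof.** Since $F$ is affine, the point $z+d$ of Lemma 3.1 is $(x^{k+1},F(x^{k+1}))$. Hence $r_k:=\|\Phi(x^k)\|$ satisfies $r_{k+1}^2\le(1-t_k/2)r_k^2$ with $t_k>0$. Furthermore,

$$\nabla\Psi(x)=(D_1+D_2M)^T(\phi_1,\dots,\phi_n)^T \tag{15}$$

with diagonal matrices whose pairs of entries lie in $\mathcal D$.

(a) If $r_k\to0$, use (15). Otherwise, $\ln r_k$ is bounded and $t_k\to0$. Lemma 3.2 then gives $\kappa(x^k)\to\infty$, so $\nabla\Psi(x^k)\to0$.

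(b) Stationary points of $\Psi$ are solutions in the $P_0$ case [7]. This also proves the statement on finite termination.

(c) By (15), $\kappa(x^k)\le\kappa_M$. The iteration bound follows from Lemma 3.2, since $|\ln r_k|\le L$ as long as $r_k\ge\varepsilon$. If $x^*$ is the solution, the mean value theorem [3] gives $(\phi_1,\dots,\phi_n)^T=(D_1+D_2M)(x-x^*)$ with matrices of the same kind. Thus

$$\|x-x^*\|\le\kappa_M\|\Phi(x)\|, \tag{16}$$

and $x^k\to x^*$. □

## 4 Local Convergence

The additional equations do not slow the method down near a solution. Here $F$ may be nonlinear, and we only need the following assumption on a solution $x^*$.

**(A)** $F'$ is Lipschitz continuous near $x^*$, and $\|x-x^*\|=O(\|\Phi(x)\|)$ as $x\to x^*$.

This requires neither strict complementarity nor the R-regularity used in [12]. Under a condition of this kind, fast convergence was obtained in [5] by an active set method.

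**Theorem 4.1** *Under Assumption (A), Algorithm 2.1 converges Q-quadratically to $x^*$, or terminates there, whenever $x^0$ is sufficiently close to $x^*$.*

**Proof.** Let $x\ne x^*$ be close to $x^*$, and put $z:=(x,F(x))$ and $z^*:=(x^*,F(x^*))$. By (A), $\|z-z^*\|=O(r)$.

If $z_i^*=0$, then $a_i/r$ is bounded and $a_i\to0$, so $i\in\mathcal S$. Otherwise, $a_i\to a_i^*>0$, so $i\in\mathcal L$. In particular, $\mu=O(r)$, and $g_i^a=O(b_i^2)=O(r^2)$ for $i\in\mathcal L$.

Consider the direction

$$\hat d:=\big(x^*-x,\ F'(x)(x^*-x)\big)=z^*-z+O(r^2).$$

We have $\nabla r(z)^Tz=r$ and $\nabla r(z)^Tz^*=\sum_{i\in\mathcal L}\phi_ig_i^aa_i^*/r=O(r^2)$. Hence $t(\hat d)=1+O(r)$. Substitution into (6) gives $\eta(\hat d)=O(r)$, so $Q(\hat d)=O(r^2)$ by (7) and (8).

The actual step $d=(p,F'(x)p)$ minimizes (8). By (10),

$$Q(d)\le1-t\le(1-t(\hat d))^2+Q(\hat d)=O(r^2).$$

In particular, $t>0$, so $\nabla\Psi(x)\ne0$. Lemma 2.3 yields $\eta=O(r)$. Therefore $d=O(r)$ by (6), and $r(z+d)=O(r^2)$ by (12).

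Since $(x+p,F(x+p))=z+d+O(r^2)$ and $r(\cdot)$ is Lipschitz continuous, we get $\|\Phi(x+p)\|=O(r^2)$. Another application of (A) gives $\|x+p-x^*\|=O(\|x-x^*\|^2)$. □

**Corollary 4.2** *For a linear problem with a $P$-matrix, Algorithm 2.1 either finds the solution in finitely many steps or converges to it Q-quadratically, from every starting point.*

**Proof.** Combine Theorem 3.3, (16) and Theorem 4.1. □

## 5 Application to Nonlinear Complementarity Problems

For nonlinear $F$, the linearization error must also be controlled. We assume that a constant $\gamma>0$ with the following property is known.

**(B)** $\|F'(x)-F'(x')\|\le\gamma\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

For smooth equations, a Levenberg-Marquardt parameter proportional to $\gamma\|\Phi\|$ absorbs this error [15]. We obtain the same effect from $2n$ further equations.

For $j\in\{0,1\}$, let $\ell_j$ be an integer of parity $j$ nearest to $\log_2r$, and put $\chi_j:=1-|\log_2r-\ell_j|$. Then $\chi_j\ge0$ and $\chi_0+\chi_1=1$. For $i=1,\dots,n$, define

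$$v_{ij}:=\chi_j\operatorname{dist}\Big(16\sqrt\gamma\,2^{-\ell_j/2}x_i,\ \ \frac{\min\{1,2^{\ell_j}\}}{2\sqrt n}\,\mathbb Z\Big).$$

Since $\chi_j$ vanishes where $\ell_j$ jumps, these functions are continuous and piecewise $C^1$ outside $\mathcal C$. Their squares sum to at most $\frac1{16}$. Appending them to $u$ in (5) gives a mapping $\Theta_\gamma$ with $4n$ components and $\|\Theta_\gamma\|=r$.

**Theorem 5.1** *Let Assumption (B) hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1 with $\Theta_\gamma$ in place of $\Theta$.*

*(a) The sequence $\{\Psi(x^k)\}$ is strictly decreasing, and every accumulation point of $\{x^k\}$ is a stationary point of $\Psi$.*

*(b) If an accumulation point $x^*$ is a solution satisfying (A), then $x^k\to x^*$ with Q-order at least $3/2$.*

**Proof.** The identity and the lower bound in (8) remain valid, and now $\|u'd\|^2\le Q(d)\le3\|u'd\|^2$. Hence Lemmas 2.3, 2.4 and 3.1 still hold.

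Choose $j$ with $\chi_j\ge\frac12$. Along $d=(p,F'(x)p)$, the derivative of $v_{ij}$ is the sum of $\pm16\chi_j\sqrt\gamma\,2^{-\ell_j/2}p_i$ and a term of modulus at most $|t|\min\{1,r\}/\sqrt n$. Since $2^{\ell_j}\le\sqrt2\,r$, we obtain

$$6\sqrt{\gamma/r}\,\|p\|\le\sqrt{Q(d)}+|t|\min\{1,r\}. \tag{17}$$

(a) For the Gauss-Newton step, (17) and (10) give $\gamma\|p\|^2\le tr/18$. The function $r(x,\cdot)$ has Lipschitz constant 2, so (B) and (11) imply

$$\|\Phi(x+p)\|\le r(z+d)+\gamma\|p\|^2\le(1-t/6)\,r.$$

Near a nonstationary point, $Q(\hat d)$ is bounded for the direction $\hat d$ of Lemma 3.2, so $t$ is bounded away from zero. If such a point were an accumulation point, we would get $\Psi(x^k)\to0$. The point would then be a solution, hence stationary, a contradiction.

(b) For the direction $\hat d$ in the proof of Theorem 4.1, the new components have derivatives of order $\sqrt r$. Thus $Q(\hat d)=O(r)$, which gives $Q(d)\le1-t=O(r)$ and $\eta=O(\sqrt r)$. By (17), $p=O(r)$. Now (12) yields $\|\Phi(x+p)\|=O(r^{3/2})$, and (A) completes the proof. □

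If $F$ is also a uniform $P$-function, then $\Psi$ has bounded level sets and its only stationary point is the solution [7]. In this case, the method converges from every starting point.

## 6 Systems with Fewer than 2n Equations

We return to linear problems. The class of systems considered here is broad: the equations may couple all components in an arbitrary way.

**Definition 6.1** A *reformulation* is a mapping $\Theta:\mathbb R^{2n}\to\mathbb R^m$ with zero set $\mathcal C$ which is locally Lipschitz outside $\mathcal C$ and satisfies $\|\Theta(z)\|\to\infty$ whenever the smallest entry of $z$ tends to $-\infty$.

It has the *descent property* for a class $\mathcal M$ of matrices if the following holds for all $M\in\mathcal M$, all $q$, and all $x$ such that $\Theta$ is differentiable at $(x,Mx+q)\notin\mathcal C$: the Jacobian $\Phi'(x)$ has full column rank, and the Gauss-Newton step $p$ satisfies $\|\Phi(x+p)\|\le\|\Phi(x)\|$, with strict inequality if $M$ is a $P$-matrix.

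Any point $z=(x,y)$ can occur together with any matrix $M$, by taking $q=y-Mx$. It is therefore enough to study a single linearization.

**Lemma 6.2** *Let $\theta\in\mathbb R^m$ and $V\in\mathbb R^{m\times2n}$. Consider the problem of minimizing $\|\theta+Vd\|$ over $G_M:=\{(p,Mp)\mid p\in\mathbb R^n\}$. Assume that for $M=I$ its solution is unique and nonzero. Let $R>0$.*

*(a) If $\operatorname{rank}V\le2n-1$, there is a matrix $M$ for which the solution is unique and has an entry below $-R$.*

*(b) If $\operatorname{rank}V\le2n-2$, then $M$ can be chosen as a $P$-matrix.*

**Proof.** Let $(\bar p,\bar p)$ be the solution for $M=I$, and fix $i$ with $\bar p_i\ne0$. Let $\bar d$ minimize $\|\theta+Vd\|$ over $G':=\{(p,p)\mid p_i=0\}$, and put

$$\bar\theta:=\theta+V\bar d,\qquad h=(h^x,h^y):=V^T\bar\theta.$$

Then $\bar\theta\perp VG'$. Since $\bar d$ is not optimal on $G_I$, we have $h_i^x+h_i^y\ne0$.

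Suppose that $e\in\ker V$ has a negative entry and that $h^Tv<0$. Put $w=(w^x,w^y):=v+\lambda e$. If $w_i^x\ne0$, let $M_\lambda$ be the matrix that agrees with $I$ outside column $i$ and satisfies $M_\lambda w^x=w^y$. Then

$$G_{M_\lambda}=G'\oplus\operatorname{span}\{w\},$$

and each principal minor of $M_\lambda$ equals $1$ or $w_i^y/w_i^x$.

The matrix $V$ is injective on $G'$. Moreover, $Vw=Vv\notin VG'$, because $\bar\theta^TVv<0$. Hence the solution on $G_{M_\lambda}$ is unique and has the form

$$d'+s(v+\lambda e),$$

where $d'\in G'$ and $s$ do not depend on $\lambda$. The inequality $\bar\theta^TVv<0$ gives $s>0$. So one entry of the solution tends to $-\infty$ as $\lambda\to\infty$.

It remains to choose $e$ and $v$. Let $v^0$ be the vector with entries $v_i^x=v_i^y=\pm1$ and zeros elsewhere, with the sign chosen so that $h^Tv^0<0$. Any nonzero $e\in\ker V$ has a negative entry, possibly after a change of sign.

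(a) Take any such $e$ and $v:=v^0$. Then $w_i^x\ne0$ for large $\lambda$.

(b) We need $w_i^xw_i^y>0$ for large $\lambda$. Assume that $h_i^y\ne0$; otherwise, interchange $x$ and $y$ in the following choice. Since $\dim\ker V\ge2$, we can choose $e$ with $e_i^x=0$. If $e_i^y=0$, take $v:=v^0$. Otherwise, take $v_i^x:=e_i^y$, set all pairs other than the $i$th to zero, and choose $v_i^y$ so that $h^Tv<0$. Then $w_i^xw_i^y=e_i^y(v_i^y+\lambda e_i^y)>0$ for large $\lambda$. □

**Theorem 6.3** *The least number of equations in a reformulation with the descent property for all $n\times n$ matrices is $2n$. For the class of $P$-matrices, the least number is $2n-1$ or $2n$.*

**Proof.** The mapping (5) has the descent property for all matrices, by Lemmas 2.4, 3.1 and 3.2 together with (15) and (3).

Conversely, by Rademacher's theorem, any reformulation is differentiable at some $z\notin\mathcal C$. The descent property for $M=I$ implies the hypothesis of Lemma 6.2 with $\theta=\Theta(z)$ and $V=\Theta'(z)$. If $m\le2n-1$, part (a) gives problems on which one step from $z$ produces an arbitrarily large residual. If $m\le2n-2$, part (b) gives such problems with $P$-matrices. □

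Having $2n$ equations is not sufficient in itself. The system of [11, 12] has rank $n$ at points with $x>0>y$, so for $n\ge2$ it lacks the descent property even for $P$-matrices.

## 7 Reformulations Based on NCP-Functions

A method may converge without decreasing the residual. We now show that the usual componentwise reformulations do not achieve global convergence in this way either. Let

$$\Phi(x):=\big(\varphi(x_i,F_i(x))\big)_{i=1}^n,\qquad \varphi=(\varphi_0,0,\dots,0)^T+\varphi_1,$$

where $\varphi$ may be scalar or vector-valued, and where the following conditions hold.

**(C)** $\varphi_0:\mathbb R^2\to\mathbb R$ is a positively homogeneous, semismooth NCP-function, and its generalized gradients are nonzero and componentwise nonnegative.

**(D)** $\varphi_1$ is locally Lipschitz, $\varphi_1(0)=0$, and its Lipschitz constant on the ball of radius $s$ around the origin tends to zero as $s\to0$.

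The gradient condition is natural: a gradient that vanishes or has entries of opposite sign makes the Newton matrix of $\varphi_0$ singular for some problem with $n=1$ and $M>0$. Up to an irrelevant change of sign, (C) and (D) hold for the minimum function and for the functions of [2, 8, 10]. They also hold for the function $(\lambda\phi(a,b),(1-\lambda)a_+b_+)$ of [11, 12].

Fix a function $\nu\ge0$ with $\nu(s)\to0$ as $s\to0$. A *local method* computes $p^k$ from

$$(H_k^TH_k+\nu_kI)p^k=-H_k^T\Phi(x^k),\qquad H_k\in\partial\Phi(x^k),\quad0\le\nu_k\le\nu(\|\Phi(x^k)\|),$$

and takes either $x^k+p^k$ or its projection onto $\mathbb R^n_+$ as $x^{k+1}$. This includes Newton's method, and Algorithm 2.1 of [12] with $\nu_k\le c\|\Phi(x^k)\|$ for a fixed $c$.

**Theorem 7.1** *Let $\varphi$ satisfy (C) and (D). There are a positive definite, nonsymmetric matrix $M\in\mathbb R^{5\times5}$, a vector $q$, and a nonempty open set of positive starting points from which the iterates of every local method stay bounded away from the solution.*

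Cyclic matrices of the type used below are a classical source of cycling in pivoting methods [1, 16, 18]. The new point is an invariant that does not depend on the shape of $\varphi$.

**Proof.** Indices are taken modulo 5. For a large $N$ and a small $\tau>0$, let

$$F_i(x):=\frac1N\Big(x_i+\frac65x_{i-1}-\tau\Big).$$

The symmetric part of $M$ has smallest eigenvalue $(1-\frac65\cos\frac\pi5)/N>0$. Write $x=\tau\xi$ and $s_i(\xi):=1-\frac65\xi_{i-1}$. The solution is given by $\xi_i=5/11$ for all $i$. We consider points with $\|\xi\|_\infty\le6$, and we put $\delta:=N^{-2}$.

Up to the factor $\tau$, the pair $(x_i,F_i(x))$ equals

$$\zeta_i:=\big(\xi_i,\ (\xi_i-s_i(\xi))/N\big).$$

With a generalized gradient $g=(g_1,g_2)\in\partial\varphi_0(\zeta_i)$, we associate

$$\omega_i:=\frac{g_2}{Ng_1+g_2}\in[0,1].$$

We call the index $i$ *open* if $\omega_i\ge0.99$, and *closed* if $\omega_i\le0.01$. By homogeneity, $g^T\zeta_i=\varphi_0(\zeta_i)$, and $g$ belongs to the compact set $\partial\varphi_0(0)$. In particular, $g_1+g_2$ is bounded and bounded away from zero.

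*Step 1: choice of $N$.* For large $N$, the following implications hold for every choice of $g$:

$$\xi_i\ge0.005\ \Longrightarrow\ i\text{ is open}, \tag{18}$$

$$\xi_i\le\delta,\ \ \xi_{i-1}\ge0.9\ \Longrightarrow\ i\text{ is closed}. \tag{19}$$

In the situation of (18), $\zeta_i$ is a positive multiple of $(1,h)$ with $|h|\le3000/N$. Semismoothness at $(1,0)$ gives $g_1=\varphi_0(1,h)-g_2h=o(1/N)$. Hence $\omega_i\to1$ uniformly as $N\to\infty$.

For (19), we first note that $g_1>0$ at every point $(a,b)\ne0$ with $a\le0\le b$. Otherwise, $\varphi_0(a,b)=g_2b$ with $g_2>0$. This is impossible for $a=0$, where $\varphi_0=0$. It is also impossible for $a<0$, where $\varphi_0<0$ by monotonicity. By upper semicontinuity, $g_1$ is bounded away from zero on a conic neighbourhood of this quadrant.

In the situation of (19), the point $\zeta_i=(a,b)$ satisfies $a\le\delta$ and $b\ge(a+0.08)/N$. It is therefore nonzero and makes an angle $O(1/N)$ with the quadrant. Hence $\omega_i=O(1/N)$.

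We fix $N\ge100$ such that (18) and (19) hold.

*Step 2: choice of $\tau$.* Since $g^T\zeta_i=\varphi_0(\zeta_i)$, the Newton step for $\varphi_0$ leads to the point $\hat\xi$ determined by

$$\hat\xi_i=\omega_is_i(\hat\xi),\qquad i=1,\dots,5. \tag{20}$$

Substituting once around the cycle gives $|s_i(\hat\xi)|\le1+(\frac65)^2+(\frac65)^4<5$. Thus $|\hat\xi_i|\le5\omega_i$.

By (3), the Newton matrices $H^0$ of $\varphi_0$ lie in a compact set of nonsingular matrices. By (D), after ordering the rows suitably, every $H\in\partial\Phi(\tau\xi)$ satisfies

$$H=\binom{H^0}{0}+o(1),\qquad \frac1\tau\Phi(\tau\xi)=\binom{(\varphi_0(\zeta_i))_i}{0}+o(1)\qquad(\tau\to0),$$

for some choice of the gradients $g$. These estimates are uniform in $\xi$, and also $\nu_k=o(1)$. We can therefore fix $\tau$ such that the next iterate $\xi^+$ lies within $\delta$, in the maximum norm, of $\hat\xi$ or of $\max\{0,\hat\xi\}$. In particular, $\|\xi^+\|_\infty\le6$.

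*Step 3: an invariant.* Suppose that $j$ is closed and $j+1$ is open. Then (20) gives successively

$$|\hat\xi_j|\le0.05,\qquad\hat\xi_{j+1}\ge0.93,\qquad\hat\xi_{j+2}\le0,\qquad s_{j+3}(\hat\xi)\ge1. \tag{21}$$

Hence $\xi^+_{j+1}\ge0.9$ and $\xi^+_{j+2}\le\delta$. By (18) and (19), at the next iteration $j+1$ is open and $j+2$ is closed.

We claim that the following property is preserved: *some closed index has two open neighbours.* Let $i$ be such an index. As just shown, at the next iteration $i+1$ is open and $i+2$ is closed.

- If $i+3$ is not closed at present, then $\hat\xi_{i+3}\ge0.01$ by (21). By (18), $i+3$ is open at the next iteration. The property then holds for $i+2$.
- If $i+3$ is closed, we apply (21) with $j=i+3$, noting that $i+4=i-1$ is open. At the next iteration, $i-1$ is open and $i$ is closed. The property again holds for $i$.

By (18) and (19), the property holds on the open set given by

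$$0<\xi_2<\delta,\qquad 0.9<\xi_1,\xi_3<6,\qquad 0<\xi_4,\xi_5<6.$$

Starting there, every iterate has a component $\xi_j\le\delta$, whereas all components of the solution equal $5/11$. □

## 8 Final Remarks

For linear complementarity problems, the work of a line search or a trust region can be done once and for all by the choice of equations. Guaranteed descent for all matrices takes exactly $2n$ of them, and the usual NCP-functions do not give a globally convergent local method.

These results describe what reformulations can achieve, and we make no claim of numerical efficiency. The constant $K$ is conservative and may lead to short steps far from a solution. The bound in Theorem 3.3 depends on $\kappa_M$ and is not polynomial in the input size. The mapping (5) couples the components through $r$, and we do not claim that it is Lipschitz continuous near $\mathcal C$. Problems with two-sided bounds have not been treated.

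Three questions remain open. The first is whether $2n-1$ equations suffice for descent on $P$-matrices. The second is whether a coupled system with fewer equations can converge globally in a nonmonotone way, which Theorem 6.3 does not exclude. The third is whether Theorem 7.1 extends to NCP-functions whose leading part is itself vector-valued.
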